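# The DC envelope of a convex function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DC envelope turns a difference $g-h$ of convex functions into a smooth function, on which gradient descent is the two-prox algorithm. We ask what the envelope and the algorithm inherit when $g-h$ is itself convex. For differentiable $h$ in dimension at least two, convexity is preserved only if $h$ is quadratic, and otherwise even quasiconvexity can be lost. Nevertheless, if $\nabla h$ is Lipschitz and a minimizer exists, the iterates have finite length and converge to a solution, with cost error $o(1/k)$. The proof rests on an inequality for convex hulls, which also shows that convexity can replace the Kurdyka–Łojasiewicz property in the convergence theorem of Attouch, Bolte and Svaiter. Under any weaker modulus of continuity of $\nabla h$ the iterates can fail to converge, and no $O(1/k)$ bound holds uniformly in the dimension.

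## I. Introduction

Our subject is the difference-of-convex (DC) problem

$$
\operatorname*{minimize}_{x\in\mathbb R^p}\ \varphi(x):=g(x)-h(x)\tag{P}
$$

when, in addition to $g$ and $h$, the cost $\varphi$ is convex. This is the case, for instance, in sparse regularization models that subtract a convex correction while keeping the total cost convex [1].

Themelis, Hermans and Patrinos [2] address (P) through the *DC envelope* (DCE)

$$
E:=g^\gamma-h^\gamma ,
$$

a difference of Moreau envelopes; see also [3]–[5]. Gradient descent on $E$ is Algorithm 1. For general DC costs, they show that the best residual is $o(1/\sqrt k)$ and that bounded iterates have stationary cluster points. They also prove that $E$ is convex when $h$ is smooth and *concave* and $\gamma$ is small. This leaves a question in the DC setting proper, where $h$ is convex. If $\varphi$ is convex, is $E$ convex, and does Algorithm 1 behave like a method for convex optimization?

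> **Algorithm 1** (two-prox algorithm [2]). Given $\gamma>0$, $\lambda\in(0,2)$ and $s^0\in\mathbb R^p$, iterate
> $$u^k=\operatorname{prox}_{\gamma h}(s^k),\qquad v^k=\operatorname{prox}_{\gamma g}(s^k),\qquad s^{k+1}=s^k+\lambda(v^k-u^k).$$

For the classical DC algorithm (DCA) the corresponding question is settled. It is a Bregman proximal point method with kernel $h$, and has a dimension-free $O(1/k)$ rate on convex costs [6], [7].

The usual ways of proving convergence of iterates do not reach Algorithm 1. Fejér monotonicity fails, as we shall see. The theorem of Attouch, Bolte and Svaiter [8] needs the Kurdyka–Łojasiewicz (KL) property, which convex functions can lack [9]. Indeed, several classical descent methods fail to converge on smooth convex functions [10].

Closest to our approach is the theory of self-contracted curves [11], [12]. It gives finite length of gradient flows and proximal gradient sequences for convex functions, with no KL assumption [13]. Its extension in [14] tolerates a deviation from self-contractedness below the threshold $1/p$. We will instead need a result for steps that make an arbitrary fixed acute angle with the direction of steepest descent.

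### A. Contributions

*a) When the DCE preserves convexity.* Among differentiable $h$ on $\mathbb R^p$, $p\ge2$, only quadratics give a convex, or even quasiconvex, envelope for every convex cost (Theorem 3).

*b) Finite length without the KL property.* For a convex function on $\mathbb R^p$ that attains its minimum, sufficient decrease and a relative error bound already force finite length (Theorem 6 and Corollary 7). There is no restriction on the constants and no boundedness assumption.

*c) Convex guarantees for Algorithm 1.* If $\nabla h$ is Lipschitz, the iterates converge for all $\gamma$ and $\lambda$, and the best residual and the cost error are $o(1/k)$ (Theorem 8). The same holds for linesearch methods on $E$ with uniformly conditioned quasi-Newton matrices.

*d) Sharpness.* Lipschitz continuity of $\nabla h$ cannot be replaced by any weaker modulus (Theorem 11). The constants must grow at least exponentially with $p$, and the worst-case rate over all dimensions is polynomially slower than $1/k$ (Theorem 12).

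### B. Paper organization

Section II collects preliminaries, and Section III treats convexity of the envelope. Section IV develops the length estimates, which Section V applies to Algorithm 1. Section VI contains the counterexamples, and Section VII the closing remarks.

## II. Notation and known facts

Norms are Euclidean. The *length* of a sequence $(x^k)$ is $\sum_k\|x^{k+1}-x^k\|$. A function is *coercive* if its sublevel sets are bounded, and *quasiconvex* if they are convex. For a proper, lower semicontinuous (lsc), convex $f$, the Moreau envelope is

$$
f^\gamma(s)=\min_x\bigl\{f(x)+\tfrac1{2\gamma}\|x-s\|^2\bigr\},
$$

and $\operatorname{prox}_{\gamma f}(s)$ is the minimizer. For differentiable $h$ we set $D_h(x,u)=h(x)-h(u)-\langle\nabla h(u),x-u\rangle$. Finally, $\varphi_\star=\inf\varphi$ and $S_\star=\operatorname{argmin}E$.

**Fact 1** (see [2]). *Let $f,g,h$ be proper, lsc and convex.*

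1. *$\operatorname{prox}_{\gamma f}$ is nonexpansive, and $x=\operatorname{prox}_{\gamma f}(s)$ iff $s\in x+\gamma\partial f(x)$.*
2. *$\nabla E=\frac1\gamma(\operatorname{prox}_{\gamma h}-\operatorname{prox}_{\gamma g})$, and this map is $\frac1\gamma$-Lipschitz.*
3. *If $\varphi$ is bounded below, then $\inf E=\varphi_\star$ and $\operatorname{argmin}\varphi=\operatorname{prox}_{\gamma h}(S_\star)=\operatorname{prox}_{\gamma g}(S_\star)$.*
4. *Algorithm 1 satisfies $E(s^{k+1})\le E(s^k)-\frac{\lambda(2-\lambda)}{2\gamma}\|u^k-v^k\|^2$.*

## III. Convexity of the envelope

If $h$ has kinks, Algorithm 1 can stop at a non-minimizer of a convex cost. For $h=|\cdot|$ and $\varphi(x)=\frac12(x-1)^2$, the point $s=0$ gives $u=v=0$. We therefore work in the following setting.

**Assumption I.** *The function $h:\mathbb R^p\to\mathbb R$ is convex and differentiable, $\varphi$ is proper, lsc and convex, and $g=\varphi+h$.*

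**Lemma 2** (Envelope and cost). *Under Assumption I, let $u=\operatorname{prox}_{\gamma h}(s)$, $v=\operatorname{prox}_{\gamma g}(s)$ and*

$$
w=\tfrac1\gamma(u-v)+\nabla h(u)-\nabla h(v).
$$

*Then:*

1. *$E(s)=\min_x\{\varphi(x)+D_h(x,u)+\frac1{2\gamma}\|x-u\|^2\}$, with the minimum attained at $v$;*
2. *$w\in\partial\varphi(v)$ and $\frac1{2\gamma}\|u-v\|^2\le E(s)-\varphi(v)\le\langle w,u-v\rangle$;*
3. *if $\varphi$ has a minimizer, then $E(s)-\varphi_\star\le\|w\|\,\|s-s_\star\|$ for all $s_\star\in S_\star$.*

*Proof.* Substituting $s=u+\gamma\nabla h(u)$ in the definition of $E$ gives assertion 1. Substituting it in $s\in v+\gamma\nabla h(v)+\gamma\partial\varphi(v)$ gives $w\in\partial\varphi(v)$. The bounds in assertion 2 follow from

$$
0\le D_h(v,u)\le\langle\nabla h(u)-\nabla h(v),u-v\rangle .
$$

For assertion 3, let $x_\star=\operatorname{prox}_{\gamma h}(s_\star)$. Adding $\varphi(v)-\varphi_\star\le\langle w,v-x_\star\rangle$ to assertion 2 gives $E(s)-\varphi_\star\le\langle w,u-x_\star\rangle$, and $\|u-x_\star\|\le\|s-s_\star\|$. ∎

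**Theorem 3** (Preservation of convexity). *Let $p\ge2$ and $\gamma>0$, and let $h:\mathbb R^p\to\mathbb R$ be convex and differentiable. With $g=\varphi+h$, the following are equivalent:*

- *(a) $E$ is convex for every proper lsc convex $\varphi$;*
- *(b) $E$ is quasiconvex for every strongly convex quadratic $\varphi$;*
- *(c) $h$ is a polynomial of degree at most two.*

*Proof.* Under (c), $u$ is affine in $s$ and $D_h(x,u)$ is a convex quadratic in $x-u$. Lemma 2.1 then expresses $E$ as a partial minimum of a jointly convex function. This gives (a), which implies (b).

Assume (b), and let $E_q$ be the envelope for $\varphi=\langle q,\cdot\rangle$, $q\neq0$. It is the pointwise limit of the envelopes for $\langle q,\cdot\rangle+\varepsilon\|\cdot\|^2$ as $\varepsilon\downarrow0$, so it is quasiconvex. The map $P=\operatorname{prox}_{\gamma h}$ is a homeomorphism with inverse $\mathrm{id}+\gamma\nabla h$, and

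$$
\gamma\nabla E_q(s)=P(s)-P(s-\gamma q)=-\gamma\nabla E_{-q}(s-\gamma q).
$$

Hence $-E_q$ is quasiconvex too, and $\nabla E_q$ never vanishes.

By the first-order condition for quasiconvexity, $E_q>E_q(s)$ on one open side of the hyperplane $s+\nabla E_q(s)^\perp$, and $E_q<E_q(s)$ on the other. The level sets of $E_q$ are thus hyperplanes. Distinct level sets are disjoint, hence parallel. Writing $A(y)=P(y)-P(0)$, we obtain

$$
P(s+y)-P(s)\in\mathbb R\,A(y)\qquad\text{for all }s,y .
$$

Consequently $A(y+y')-A(y)-A(y')$ lies in $\mathbb RA(y)\cap\mathbb RA(y')$, and so vanishes whenever $A(y)$ and $A(y')$ are linearly independent. Such pairs $(y,y')$ are dense, because $A$ is a homeomorphism and $p\ge2$. Therefore $A$ is additive and continuous, hence linear, and $\nabla h$ is affine. ∎

## IV. Descent sequences of convex functions

Since $E$ need not have convex sublevel sets, we will use those of $\varphi$. This section contains the required geometry and is independent of the DC structure.

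### A. An inequality for convex hulls

**Lemma 4.** *For all $p\in\mathbb N$ and $\delta>0$ there is a constant $K(p,\delta)$ such that any points $x^0,\dots,x^N\in\mathbb R^p$ satisfy*

$$
\sum_{k<N}\operatorname{dist}\bigl(x^k,\operatorname{conv}\{x^{k+1},\dots,x^N\}\bigr)\le\delta\sum_{k<N}\|x^{k+1}-x^k\|+K(p,\delta)\max_k\|x^k-x^N\|.\tag{1}
$$

*Proof.* Let $\ell$ be the length of the sequence, $R=\max_k\|x^k-x^N\|$, and $\sigma_k(y)=\max_{j\ge k}\langle y,x^j\rangle$. For a nonempty compact $Q\subset\mathbb R^p$ define

$$
F_k^Q(x)=\min_{y\in Q}\{\sigma_k(y)-\langle y,x\rangle\},\qquad V(Q)=\sum_{k<N}\bigl[F_k^Q(x^k)-F_{k+1}^Q(x^k)\bigr].
$$

Each $F_k^Q$ is concave and Lipschitz. Each term of $V(Q)$ is nonnegative, since $\sigma_{k+1}\le\sigma_k$.

For $Q=[-1,1]^p$ we have $F_k^Q(x^k)=0$. As this cube contains the unit ball, $-F_{k+1}^Q(x^k)$ is at least the $k$-th distance in (1). It thus suffices to bound $V([-1,1]^p)$. We use three properties of $V$.

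*Points.* By telescoping, $V(\{y\})=\sigma_0(y)-\sigma_N(y)\le\|y\|R$.

*Unions.* We have $V(Q\cup Q')\le V(Q)+V(Q')$. Indeed, $F_k^{Q\cup Q'}=\min\{F_k^Q,F_k^{Q'}\}$, and when two numbers decrease, their minimum decreases by at most the sum of the two decrements.

*Subdivision.* Let $Q$ be a cube of positive dimension, divided into equal subcubes of diameter $\eta$. Let $S$ be the union of their relative boundaries. We claim that

$$
V(Q)\le V(S)+\eta\ell.\tag{2}
$$

Fix $k$ and $x$. Let $y$ and $y'$ minimize the convex function $\sigma_k-\langle\cdot,x\rangle$ over $Q$ and over $S$, respectively, and take a subcube containing $y$. The segment $[y,y']$ meets the relative boundary of this subcube at some point $y''$. By convexity $y''$ is also a minimizer over $S$, and $\|y-y''\|\le\eta$.

If $F_k^Q$ and $F_k^S$ are differentiable at $x$, their gradients are $-y$ and $-y''$. This is the case for almost every $x$, so the nonnegative function $G_k=F_k^S-F_k^Q$ is $\eta$-Lipschitz. Therefore

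$$
V(Q)-V(S)=\sum_{k<N}\bigl[G_{k+1}(x^k)-G_k(x^k)\bigr]\le\eta\ell+G_N(x^N)-G_0(x^0).
$$

Since $\sigma_N=\langle\cdot,x^N\rangle$, we have $G_N(x^N)=0$, and (2) follows.

Now call a *$d$-slice* any subset of $[-1,1]^p$ obtained by fixing $p-d$ coordinates. We show by induction on $d$ that, for every $\delta>0$, all $d$-slices satisfy

$$
V(Q)\le\delta\ell+K_d(\delta)R .
$$

For $d=0$ take $K_0=\sqrt p$. For $d\ge1$, divide each edge into $M=\lceil4\sqrt d/\delta\rceil$ equal parts. Then $\eta\le\delta/2$, and $S$ is a union of $\nu=d(M+1)$ slices of dimension $d-1$. By (2) and the bound for unions, $K_d(\delta)=\nu K_{d-1}(\delta/(2\nu))$ has the required property. The case $d=p$ proves the lemma. ∎

A rescaling gives a length bound that involves only the initial point.

**Lemma 5** (Nested convex sets). *Let $C_0\supseteq\dots\supseteq C_N$ be convex subsets of $\mathbb R^p$ containing a point $x_\star$, and let $c>0$. Suppose that points $x^k\in C_k$ and numbers $\ell_k$ satisfy*

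$$
\|x^{k+1}-x^k\|\le\ell_k,\qquad\operatorname{dist}(x^k,C_{k+1})\ge c\,\ell_k\qquad(k<N).
$$

*Then $\sum_{k<N}\ell_k\le K'\|x^0-x_\star\|$, where $K'$ depends only on $p$ and $c$.*

*Proof.* Translate so that $x_\star=0$. If $x^0=0$, all $\ell_k$ vanish by induction. Otherwise set

$$
R_k=\|x^0\|+\sum_{j<k}\ell_j,\qquad y^k=x^k/R_k .
$$

Then $\|y^k\|\le1$, and

$$
\|y^{k+1}-y^k\|=\frac{\|x^{k+1}-x^k-\ell_ky^k\|}{R_{k+1}}\le\frac{2\ell_k}{R_k}.
$$

The set $C_{k+1}$ is convex and contains $0$, so $y^j\in C_{k+1}/R_k$ for all $j>k$. The distance from $y^k$ to the convex hull of its successors is therefore at least $c\ell_k/R_k$.

Let $Z=\sum_k\ell_k/R_k$. Lemma 4 with $\delta=c/4$ gives $cZ\le\frac c2Z+2K(p,c/4)$, which bounds $Z$ in terms of $p$ and $c$. Finally,

$$
\sum_k\ell_k\le R_N=R_0\prod_k(1+\ell_k/R_k)\le e^Z\|x^0\|.\qquad∎
$$

### B. Finite length

The cost need not decrease along Algorithm 1, so we allow descent to be measured by a surrogate $\Phi_k$.

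**Theorem 6.** *Let $\varphi$ be proper, lsc and convex on $\mathbb R^p$, with a minimizer $x_\star$, and let $B\ge1$. Suppose that $x^k\in\mathbb R^p$, $w^k\in\partial\varphi(x^k)$, $r_k\ge0$ and $\Phi_k\in\mathbb R$ satisfy, for all $k\ge 0$,*

$$
\begin{gathered}
\|x^{k+1}-x^k\|\le Br_k,\qquad\|w^k\|\le Br_k,\\
\varphi(x^k)\le\Phi_k\le\varphi(x^k)+Br_k^2,\qquad\Phi_{k+1}\le\Phi_k-r_k^2 .
\end{gathered}
$$

*Then $\sum_kr_k\le K''(r_0+\|x^0-x_\star\|)$, where $K''$ depends only on $p$ and $B$. Moreover, $(x^k)$ converges to a minimizer of $\varphi$.*

*Proof.* If some $r_k=0$, then $\Phi_k=\varphi_\star$ and all later $r_j$ vanish. It therefore suffices to bound $\sum_{k<N}r_k$ when all its terms are positive.

The sets $C_k=\{\varphi\le\Phi_k\}$ are convex and nested, and $C_k$ contains $x^k$ and $x_\star$. Write $\Sigma(k,l)=\sum_{k\le i<l}r_i^2$. For $k<l$ and $y\in C_l$,

$$
Br_k\|x^k-y\|\ge\langle w^k,x^k-y\rangle\ge\varphi(x^k)-\Phi_l\ge\Sigma(k,l)-Br_k^2.\tag{3}
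$$

We group the indices into blocks on which the right-hand side is large. Call $k<N$ an *anchor* if there is $l\in(k,N]$ such that

$$
\Sigma(k,l)\ge2Br_k^2\qquad\text{and}\qquad r_i\ge r_k/2\quad\text{for }k\le i<l .
$$

Denote the least such $l$ by $l(k)$. If a nonempty interval $[j,j')\subseteq[0,N)$ contains no anchor, then

$$
\sum_{j\le i<j'}r_i\le8Br_j.\tag{4}
$$

To see this, let $j_1$ be the first index in $(j,j')$ with $r_{j_1}<r_j/2$, or $j_1=j'$ if there is none. As $j$ is not an anchor,

$$
\sum_{j\le i<j_1}r_i\le2\Sigma(j,j_1)/r_j\le4Br_j .
$$

Restarting from $j_1$ and summing a geometric series proves (4).

Let $k_0$ be the first anchor, and let $k_{n+1}$ be the first anchor not smaller than $l(k_n)$. When the required anchor does not exist, use $N$ instead and stop. Consider one block, with $k=k_n$, $l=l(k)$, $k'=k_{n+1}$ and $\Sigma=\Sigma(k,k')$.

The sum of the $r_i$ over $[k,l)$ is at most $2\Sigma/r_k$. If $l<k'$, then by (4) the sum over $[l,k')$ is at most

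$$
8Br_l\le4B(r_k^2+r_l^2)/r_k\le4B\Sigma/r_k .
$$

Since $\Sigma\ge2Br_k^2$, inequality (3) yields

$$
\operatorname{dist}(x^k,C_{k'})\ge\frac{\Sigma}{2Br_k}\ge\frac1{12B^2}\sum_{k\le i<k'}r_i .
$$

Lemma 5 now applies to the points $x^{k_n}$ and the sets $C_{k_n}$, with $\ell_n=B\sum_{k_n\le i<k_{n+1}}r_i$ and $c=1/(12B^3)$. By (4), the indices before $k_0$ contribute at most $8Br_0$. Hence

$$
\sum_{k<N}r_k\le8Br_0+K'\bigl(\|x^0-x_\star\|+8B^2r_0\bigr).
$$

Thus $(x^k)$ has finite length and $w^k\to0$. The limit is a minimizer because $\partial\varphi$ has closed graph. ∎

The two inequalities in the next result are conditions H1 and H2 of [8], where they are combined with the KL property.

**Corollary 7.** *Let $\varphi$ be proper, lsc and convex on $\mathbb R^p$, and let it attain its minimum. Suppose that, for some $a,b>0$ and all $k$,*

$$
\varphi(x^{k+1})+a\|x^{k+1}-x^k\|^2\le\varphi(x^k),\qquad\operatorname{dist}\bigl(0,\partial\varphi(x^{k+1})\bigr)\le b\|x^{k+1}-x^k\| .
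$$

*Then $(x^k)$ has finite length and converges to a minimizer.*

*Proof.* Rescale $\varphi$ so that $a=2$. Apply Theorem 6, starting at $k=1$, with

$$
r_k^2=\|x^{k+1}-x^k\|^2+\|x^k-x^{k-1}\|^2,\qquad\Phi_k=\varphi(x^k)+\|x^k-x^{k-1}\|^2.\qquad∎
$$

As an example, take a solvable convex composite problem whose smooth term has an $L_f$-Lipschitz gradient. Corollary 7 gives convergence of forward-backward splitting in arbitrary metrics $M_k$ with $(L_f/2+\varepsilon)\mathrm I\preceq M_k\preceq\varepsilon^{-1}\mathrm I$. The summability condition on the changes of metric in [15] is thus unnecessary for minimization in finite dimension. When the nonsmooth term is block separable, the corollary also covers the cyclic method PALM [16] with a constant stepsize below $1/L_f$.

## V. The algorithm

Given any sequence $(s^k)$, let $u^k$, $v^k$, $w^k$ be as in Lemma 2, and let $r_k=\|u^k-v^k\|$. We consider sequences satisfying

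$$
E(s^{k+1})\le E(s^k)-\tfrac{c_1}\gamma r_k^2,\qquad\|s^{k+1}-s^k\|\le c_2r_k\tag{5}
$$

for some $c_1,c_2>0$. By Fact 1, Algorithm 1 does so with $c_1=\lambda(2-\lambda)/2$ and $c_2=\lambda$.

**Theorem 8.** *Under Assumption I, suppose that $\nabla h$ is $L$-Lipschitz and that $\varphi$ has a minimizer. Let $(s^k)$ satisfy (5), and set $D=\operatorname{dist}(s^0,S_\star)$ and $\kappa=1+\gamma L$. There is a constant $K$, depending only on $p,\kappa,c_1,c_2$, such that:*

1. *$\sum_kr_k\le KD$, so that $(s^k)$, $(u^k)$, $(v^k)$ have finite length and $\min_{i\le k}r_i=o(1/k)$;*
2. *$\varphi(v^k)-\varphi_\star\le E(s^k)-\varphi_\star\le\dfrac{KD^2}{\gamma(k+1)}$, and $E(s^k)-\varphi_\star=o(1/k)$;*
3. *$(s^k)$ converges to a point of $S_\star$, and $(u^k)$ and $(v^k)$ converge to the same minimizer of $\varphi$;*
4. *independently of $p$, with $\beta=c_1/(c_2\kappa)$ and $k\ge1$,*
$$
E(s^k)-\varphi_\star\le\frac{D^2}\gamma\Bigl(\frac{\kappa^2}{c_1k}\Bigr)^{\beta/(2+\beta)} .
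$$

*Proof.* Let $s_\star\in S_\star$ be a nearest point to $s^0$. Put $x_\star=\operatorname{prox}_{\gamma g}(s_\star)$ and $\Delta_k=\gamma(E(s^k)-\varphi_\star)$. Lemma 2 gives

$$
\gamma\|w^k\|\le\kappa r_k,\qquad0\le\gamma\bigl(E(s^k)-\varphi(v^k)\bigr)\le\kappa r_k^2,\qquad\Delta_k\le\kappa r_k\|s^k-s_\star\|.\tag{6}
$$

*Assertion 1.* By nonexpansiveness, $\|v^{k+1}-v^k\|\le c_2r_k$. Theorem 6 therefore applies to the function $\frac\gamma{c_1}\varphi$, with

$$
x^k=v^k,\qquad\Phi_k=\tfrac\gamma{c_1}E(s^k),\qquad B=\max\{1,c_2,\kappa/c_1\}.
$$

Fact 1 gives $r_0\le D$ and $\|v^0-x_\star\|\le D$, which proves the bound. The sequence $\min_{i\le k}r_i$ is nonincreasing and summable, hence $o(1/k)$.

*Assertion 2.* By assertion 1 and (6), $\sum_k\Delta_k\le\kappa K(1+c_2K)D^2$. Since $(\Delta_k)$ is nonincreasing, both claims follow after enlarging $K$.

*Assertion 3.* This follows from assertions 1 and 2, by continuity and Fact 1.3.

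*Assertion 4.* We may assume $\Delta_k>0$. Let $R_i=D+c_2\sum_{j<i}r_j$, so that $\Delta_i\le\kappa r_iR_i$ by (6). For $i<k$, (5) implies

$$
\Delta_{i+1}\le\Delta_ie^{-c_1r_i/(\kappa R_i)},\qquad R_{i+1}\le R_ie^{c_2r_i/R_i},\qquad\frac1{\Delta_{i+1}}\ge\frac1{\Delta_i}+\frac{c_1}{\kappa^2R_i^2}.
$$

By Fact 1.2, $\Delta_0\le D^2$, so the first two inequalities give $\Delta_kR_k^\beta\le D^{2+\beta}$. The third gives $\Delta_k\le\kappa^2R_k^2/(c_1k)$. Eliminating $R_k$ proves the claim. ∎

**Remark 9** (Linesearch and local smoothness). Condition (5) also holds for Armijo backtracking from a unit stepsize along $-H_k\nabla E(s^k)$, provided that the symmetric matrices $H_k$ have eigenvalues in a fixed compact subset of $(0,\infty)$. Theorem 8 thus covers the L-BFGS directions proposed in [2], when they are safeguarded in this way.

If $\varphi$ is coercive, local Lipschitz continuity of $\nabla h$ suffices. Indeed, Lemma 2.2 and (5) confine all $u^k$ and $v^k$ to a ball, and (6) uses the Lipschitz constant only on that ball.

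## VI. Counterexamples

Algorithm 1 depends only on $\gamma g$ and $\gamma h$, so we take $\gamma=1$ in the proofs. In both examples we first prescribe the iterates and then construct $h$.

**Lemma 10** (Prescribed iterates). *Let $\gamma=1$, $\mu>0$ and $m=(1+\mu)/\lambda$. Given a sequence $(u^k)$ and a differentiable convex $\varphi$, set*

$$
v^k=u^k+m(u^{k+1}-u^k),\qquad z^k=(1+\mu)(u^k-v^k)-\nabla\varphi(v^k).\tag{7}
$$

*Suppose that a differentiable convex $h$ satisfies $\nabla h(u^k)=\mu u^k$ and $\nabla h(v^k)=\mu v^k+z^k$ for all $k$. Then $s^k=(1+\mu)u^k$, $u^k$ and $v^k$ are iterates of Algorithm 1 for $g=\varphi+h$.*

*Proof.* We have $u^k+\nabla h(u^k)=s^k=v^k+\nabla g(v^k)$ and $s^{k+1}-s^k=\lambda(v^k-u^k)$. Apply Fact 1.1. ∎

### A. Weaker moduli of continuity

The idea is to give $h$ a narrow valley along an oscillating curve, which the iterates then follow.

**Theorem 11.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and increasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. For all $\gamma>0$ and $\lambda\in(0,2)$ there are convex $C^1$ functions $\varphi,h:\mathbb R^2\to\mathbb R$, with $\varphi$ coercive, and a point $s^0$ such that:*

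1. *for some constant $C$, $\|\nabla h(x)-\nabla h(y)\|\le C\omega(\|x-y\|)$ whenever $\|x-y\|\le1$;*
2. *the cluster points of the sequence $(u^k)$ of Algorithm 1 form a nondegenerate segment.*

In particular, $\nabla h$ can be locally Hölder continuous with every exponent below one.

*Proof.* Replacing $\omega(t)$ by $\omega(t)+t$ changes it by a bounded factor on $[0,1]$, so assume $\omega(t)\ge t$. Let

$$
\Omega(t)=\int_0^t\omega,\qquad\Omega^*(z)=\sup_{t\ge0}\{zt-\Omega(t)\}.
$$

Then $\Omega^*(z)\le z\,\omega^{-1}(z)=o(z^2)$ as $z\downarrow0$. Choose an integer $l\ge1$ such that $m=l+\frac12$ satisfies $\mu:=m\lambda-1>0$.

*The iterates.* Let $\Gamma(t)=(X(t),Y(t))$, $t\ge0$, be the arclength parametrization of the curve $\{(\sin(1/y),y):0<y\le1\}$, starting at $y=1$. Thus $Y'<0$ and $Y\to0$. Let $\theta:[0,\infty)\to(0,1]$ be a decreasing $C^1$ function tending to zero, to be chosen below. Define

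$$
\tau(t)=\frac{\theta(t)|Y'(t)|}{m(1+\mu)},\qquad t_0=0,\qquad t_{k+1}=t_k+\tau(t_k),\qquad u^k=\Gamma(t_k).
$$

Then $t_k\to\infty$ and $\tau(t_k)\to0$, so the cluster set of $(u^k)$ is $[-1,1]\times\{0\}$. Define $v^k$ and $z^k$ by (7), with $(0,\theta(t_k))$ in place of $\nabla\varphi(v^k)$.

Call the points $u^k$ and $v^k$ *nodes*. To each node $a$ attach a time $t_a$ and a vector $z_a$. For $u^k$ these are $t_k$ and $0$. For $v^k$ they are $t_k+m\tau(t_k)$ and $z^k$. We claim that $\theta$ can be chosen so that the second coordinate of the nodes strictly decreases with their time, and so that distinct nodes satisfy

$$
|\langle z_a,b-a\rangle|\le\tfrac\mu4\|b-a\|^2,\qquad\Omega^*(\|z_a\|)\le\tfrac\mu{16}\|b-a\|^2.\tag{8}
$$

*Choice of $\theta$.* Fix $N\in\mathbb N$, and suppose that $\theta+|\theta'|\le\eta$ on $[N-4,N+4]\cap[0,\infty)$. Below, $\eta\to0$, and the constants may depend on $N$ but not on $\theta$. On this interval, $\tau$ and $\tau'$ are $O(\eta)$, and $\theta=O(\tau)$. Also, $m\tau\le1$ everywhere.

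Consider nodes with times in $[N-2,N+2]$. For $j\le l+1$ we have $t_{k+j}=t_k+(j+o(1))\tau(t_k)$. The time of $v^k$ is thus the midpoint of $[t_{k+l},t_{k+l+1}]$, up to $o(\tau(t_k))$. For small $\eta$, distinct nodes $a,b$ therefore satisfy

$$
|d|\ge\tfrac13\max\{\tau(t_a),\tau(t_b)\},\qquad\text{where }d=t_b-t_a .
$$

Since $a=\Gamma(t_a)+O(\tau(t_a)^2)$, and likewise for $b$, we get

$$
b-a=\Gamma(t_b)-\Gamma(t_a)+O(\eta|d|),\qquad b-a=d\,\Gamma'(t_a)+O(d^2).
$$

By the first relation, the second coordinate decreases with time at a rate at least $c_N>0$. In particular $\|b-a\|\ge c_N|d|$. The definition of $\tau$ cancels the leading tangential part of $z^k$, so

$$
\|z_a\|=O(\tau(t_a)),\qquad\langle z_a,\Gamma'(t_a)\rangle=O(\tau(t_a)^2).
$$

Together these estimates give

$$
\langle z_a,b-a\rangle=O(\eta)\|b-a\|^2,\qquad\|z_a\|=O(\|b-a\|),\qquad\|z_a\|=O(\eta).\tag{9}
$$

Once monotonicity of the second coordinate has been ensured for every $N$, it holds globally. If $t_a\in[N-1,N+1]$ and $t_b\notin[N-2,N+2]$, comparison with an intermediate node then gives $\|b-a\|\ge c_N/2$. So (9) holds for these pairs as well.

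Because $\Omega^*(z)=o(z^2)$, (9) implies (8) when $\eta$ is below a threshold depending on $N$. All these thresholds are met by $\theta(t)=\int_t^\infty e^{-r}\bar\eta(r)\,dr$, where $\bar\eta$ is a sufficiently small positive, continuous, decreasing function, since then $\theta+|\theta'|\le2\bar\eta$. This proves the claim.

*The cost.* The second coordinates $y_k$ of $v^k$ decrease strictly to zero, and $\theta(t_k)$ decreases to zero. Hence there is an even convex $C^1$ function $\phi$ with $\phi'(y_k)=\theta(t_k)$. Set

$$
\varphi(x,y)=\phi(y)+\operatorname{dist}(x,[-2,2])^2 .
$$

This function is convex and coercive. Since $\|v^k-u^k\|\le1$, it satisfies $\nabla\varphi(v^k)=(0,\theta(t_k))$.

*The function $h$.* We use the convex envelope construction of [17]. For each node $a$ let

$$
\begin{aligned}
A_a(x)&=\tfrac\mu2\|x\|^2+\langle z_a,x-a\rangle-\tfrac\mu2\|x-a\|^2,\\
U_a(x)&=\tfrac\mu2\|x\|^2+\langle z_a,x-a\rangle+2\mu\|x-a\|^2+2\Omega(\|x-a\|).
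\end{aligned}
$$

The function $A_a$ is affine, and $A_a\le U_a$. For $a\ne b$, put $\rho=\|b-a\|$ and $t=\|x-b\|$. Using $\frac\mu2\|x-a\|^2\ge\frac{3\mu}8\rho^2-2\mu t^2$ and (8), we find

$$
A_a(x)-U_b(x)\le-\tfrac\mu8\rho^2+(\|z_a\|+\|z_b\|)t-2\Omega(t)\le0 .
$$

Let $h$ be the convex envelope of $\inf_bU_b$. Then $A_a\le h\le U_a$ for every node $a$. The two bounds have the same value and gradient at $a$, so $\nabla h(a)=\mu a+z_a$, as Lemma 10 requires.

By concavity of $\omega$, the gradient of $\Omega(\|\cdot\|)$ has modulus of continuity at most $5\omega$. Hence, with $C'$ independent of $b$,

$$
U_b(x+y)+U_b(x-y)-2U_b(x)\le C'\|y\|\,\omega(\|y\|).
$$

This bound passes to the infimum over $b$. It then passes to $h$, by translating convex combinations by $\pm y$. For $q\in\partial h(x)$ it gives

$$
0\le h(x+y)-h(x)-\langle q,y\rangle\le C'\|y\|\,\omega(\|y\|).
$$

Thus $h$ is differentiable, and $\nabla h$ has modulus of continuity at most $4C'\omega$. ∎

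### B. Dependence on the dimension

Quadratics with geometrically spaced eigenvalues have long gradient trajectories [18]. We use a small perturbation of $h$ to convert this length into motion away from the solution, and then repeat the process.

**Theorem 12.** *For all $\gamma,L>0$ and $\lambda\in(0,2)$ there are $n\in\mathbb N$ and $c>0$ with the following property. For every multiple $p$ of $n$ there exist a positive definite quadratic form $\varphi$ on $\mathbb R^p$, a convex $C^\infty$ function $h$ with $L$-Lipschitz gradient, a point $s^0\neq0$ and an index $k\ge4^p$ such that $S_\star=\{0\}$ and Algorithm 1 satisfies*

$$
\|s^k\|\ge c\,2^{p/n}\|s^0\|,\qquad\varphi(v^k)-\varphi_\star\ge\frac{c\,\|s^0\|^2}{k^{1-1/n}} .
$$

*Proof.* Choose $\mu\in(0,L/2]$ so that $m=(1+\mu)/\lambda$ is not an integer. There are an integer $T\ge2$ and a number $c_0\in(0,\frac14]$ such that, for $0<\alpha\le1/T$,

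$$
m\alpha\le\tfrac12,\qquad|1-m\alpha-(1-\alpha)^j|\ge c_0\alpha\quad\text{for all }j\in\mathbb Z.\tag{10}
$$

This follows by expanding at $j=\lfloor m\rfloor$ and $j=\lceil m\rceil$, and using monotonicity in $j$.

*The iterates.* Let $p=nI$, with $n$ to be chosen. Split the coordinates into consecutive groups $G_1,\dots,G_I$ of size $n$, with indicator vectors $\mathbf 1_{G_i}$. Set $\alpha_j=4^{-j}/T$ and

$$
u^0=2\cdot\mathbf 1_{G_1},\qquad u_j^{k+1}=(1-\alpha_j)u_j^k+e_j^k .
$$

Here $e^k=\frac{2^{i+1}\alpha_j}{n}\mathbf 1_{G_{i+1}}$ if $1/\alpha_j\le k<2/\alpha_j$ for some $j\in G_i$ with $i<I$, and $e^k=0$ otherwise.

Let $J_1=[0,2/\alpha_1)$, and $J_j=[2/\alpha_{j-1},2/\alpha_j)$ for $j\ge2$. Each coordinate $j\in G_i$ receives a total input of $2^i$, counting its initial value. All of it arrives by the start of $J_j$, and from then on the coordinate decays geometrically. Since $(1-\alpha_j)^{2/\alpha_j}\ge\frac1{16}$,

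$$
u_j^k\ge2^i/16\qquad\text{for }j\in G_i,\ k\in J_j.\tag{11}
$$

Take $\varphi(x)=\frac12\sum_jq_jx_j^2$, where $q_j=(1+\mu)m\alpha_j/(1-m\alpha_j)\le1+\mu$. Formula (7) becomes

$$
v_j^k=(1-m\alpha_j)u_j^k+me_j^k,\qquad z_j^k=-m(1+\mu+q_j)e_j^k.\tag{12}
$$

*Separation.* Fix $k$ with $e^k\ne0$, let $i$ and $j$ be as in the definition of $e^k$, and put $\rho_k=c_02^i\alpha_j/32$. We claim that $v^k$ is at distance at least $2\rho_k$ from every $u^{k'}$, and from every $v^{k'}$ with $k'\ne k$.

If $k'\ge\min J_j$, then $u_j^{k'}=(1-\alpha_j)^{k'-k}u_j^k$. The claim follows from (10)–(12) by comparing the $j$-th coordinates.

Otherwise $k'\in J_{j'}$ for some $j'<j$, and $k-k'\ge2/\alpha_{j'}$. Then

$$
v_{j'}^k\le e^{-2}u_{j'}^{k'},\qquad u_{j'}^{k'}\ge v_{j'}^{k'}\ge\tfrac12u_{j'}^{k'} .
$$

By (11), the gap in coordinate $j'$ is at least $\frac1{32}\ge2\rho_k$. This proves the claim.

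*The function $h$.* Let $\chi$ be a smooth radial cutoff with a fixed profile, equal to one near the origin and supported in the open unit ball. Define

$$
h(x)=\tfrac\mu2\|x\|^2+\sum_{k:\,e^k\ne0}\langle z^k,x-v^k\rangle\,\chi\Bigl(\frac{x-v^k}{\rho_k}\Bigr).
$$

The sum is finite. By the claim, its terms have disjoint supports, and $h$ has the gradients required by Lemma 10. By (12), the Hessian of each term has operator norm at most an absolute constant times

$$
\frac{\|z^k\|}{\rho_k}\le\frac{128\,m(1+\mu)}{c_0\sqrt n}.
$$

For $n$ large enough, independently of $I$, we obtain $0\preceq\nabla^2h\preceq2\mu\mathrm I\preceq L\mathrm I$. By (11) and (12) no support contains the origin, so $\nabla h(0)=0$ and $S_\star=\{0\}$.

Finally, take $k=1/\alpha_p=4^pT$. Then (11) and (12) give

$$
\|s^k\|\ge\frac{2^I}{16},\qquad\varphi(v^k)\ge\tfrac12q_p(v_p^k)^2\ge\frac{m\,4^I}{2048\,k}.
$$

Since $\|s^0\|=2(1+\mu)\sqrt n$ and $4^I=(k/T)^{1/n}$, the result follows. ∎

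## VII. Conclusions

In dimension at least two, a differentiable convex $h$ passes convexity from every cost to its DC envelope only if it is quadratic. The two-prox algorithm nonetheless converges on solvable convex problems, with finite length and cost error $o(1/k)$, whenever $\nabla h$ is Lipschitz. No weaker modulus of continuity guarantees convergence. In contrast to DCA, the $1/k$ rate depends on the dimension: uniformly in $p$, the rate is polynomial with an exponent strictly between zero and one.

Two quantitative questions remain open. We have not determined that exponent as a function of $\gamma L$ and $\lambda$. Also, the constant produced by Lemmas 4 and 5 is far larger than the exponential lower bound of Theorem 12.

## References

[1] I. Selesnick. Sparse regularization via convex analysis. *IEEE Trans. Signal Process.*, 65, 2017.

[2] A. Themelis, B. Hermans, and P. Patrinos. A new envelope function for nonsmooth DC optimization. arXiv:2004.00083, 2020.

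[3] J.-B. Hiriart-Urruty. How to regularize a difference of convex functions. *J. Math. Anal. Appl.*, 162, 1991.

[4] K. Sun and X. A. Sun. Algorithms for difference-of-convex (DC) programs based on difference-of-Moreau-envelopes smoothing. arXiv:2104.01470, 2021.

[5] A. Kabgani, M. Zamani, and M. Ahookhosh. Difference-of-convex optimization via inexact smoothing descent methods: difference of high-order Moreau envelopes. arXiv:2606.30991, 2026.

[6] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3, 1993.

[7] O. Faust, H. Fawzi, and J. Saunderson. A Bregman divergence view on the difference-of-convex algorithm. In *AISTATS*, 2023.

[8] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137, 2013.

[9] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.*, 362, 2010.

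[10] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 195, 2022.

[11] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 38, 1991.

[12] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 25, 2015.

[13] A. Böhm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. *J. Convex Anal.*, 29, 2022.

[14] A. Daniilidis, R. Deville, and E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. *J. Optim. Theory Appl.*, 182, 2019.

[15] P. L. Combettes and B. C. Vũ. Variable metric forward-backward splitting with applications to monotone inclusions in duality. *Optimization*, 63, 2014.

[16] J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146, 2014.

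[17] D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 274, 2018.

[18] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.*, 22, 2021.
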